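# A Direct Proof of the Fuzzy Optimality Conditions for Integral Functionals over L² Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outrata and Römisch derived fuzzy necessary optimality conditions for the minimization of an integral functional over $L^2$, subject to closed pointwise constraints and one further closed constraint. We give a short direct proof of their theorem. It uses no sum rule and no formula for subgradients of integral functionals. In place of a smooth variational principle, it needs only the density of points having a nearest point in a closed set, which is proved here. The measure is finite, and the integrand is normal and has a quadratic minorant. This covers both Lipschitz hypotheses of the original theorem.

**Key Words.** Integral functionals, proximal subgradients, fuzzy optimality conditions, quadratic penalization, nearest points, multistage programs.

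## 1. Introduction

In Ref. 1, Theorem 4.2, Outrata and Römisch give optimality conditions for an integral functional minimized over $L^2$ under pointwise and nonpointwise constraints. No constraint qualification is required. Near a local solution, they find a pointwise proximal subgradient of the integrand and proximal normals to the two constraints whose sum lies in a prescribed weak neighborhood of zero.

Their proof combines a weak fuzzy sum rule (Ref. 2), a strong fuzzy sum rule (Ref. 3), the Lipschitz continuity of the objective (Ref. 4), and the theorem that proximal subgradients of an integral functional are pointwise proximal subgradients (Refs. 3, 5). The shortest earlier route known to us applies the weak rule just once, to three summands. Written out, it has four parts:

- (a) a smooth variational principle (Ref. 6), applied in a product space;
- (b) a penalization argument, which gives a strong sum rule under a compactness assumption;
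- (c) a reduction of the weak rule to (b), by adding the indicator of a finite-dimensional subspace;
- (d) the passage from subgradients of integral functionals to pointwise subgradients.

The reduction (c) goes back to Ioffe and Fabian (Refs. 7–8). For the decoupling technique in (b) and its later development, see Refs. 2–3 and 9–11. Correa, Hantoute, and Pérez-Aros (Ref. 12) combine (a)–(c) for parametric integrals, with a penalty that ties the decoupled variables to a common center.

We keep two ideas from these works: the quadratic penalty around a center, and the finite-dimensional subspace. The simplification is that we never minimize the penalized function exactly. We let the center range over a thin *open* tube around the subspace and take an approximate minimizer. Since the tube is open, the center can be moved to a point that has a nearest point in the nonpointwise constraint set. For this center, the other two variables can be minimized pointwise in $\mathbb R^n$. All three multipliers are then explicit, and expanding one square estimates their sum.

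Thus (d) disappears, and (b) and (c) shrink to a subsequence argument and one identity. All that remains of (a) is the Hilbert space case of the nearest point theorem of Stechkin and Edelstein (Refs. 13–14), whose short proof we include. The use of such density results and of quadratic inf-convolutions as a basis for proximal analysis is familiar from Refs. 5 and 15.

Section 2 states the problem, and Section 3 treats the pointwise minimization. Section 4 proves the theorem and specializes it to multistage stochastic programs. The Appendix states the two textbook results that we quote, on measurability and on mean values in $\mathbb R^n$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm of the Hilbert space under consideration, $\delta_\Pi$ is the indicator function of a set $\Pi$, and $\operatorname{dist}(z|\Pi)$ is the distance from $z$ to $\Pi$.

## 2. Problem Formulation and Preliminaries

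Let $(\Omega,\mathcal S,\mu)$ be a complete measure space with $\mu(\Omega)<\infty$, and put $H:=L^2(\Omega;\mathbb R^n)$. Let $f:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a normal integrand; that is, $s\mapsto\operatorname{epi}f(s,\cdot)$ is closed-valued and measurable (Ref. 16). Let $\Gamma:\Omega\rightrightarrows\mathbb R^n$ be closed-valued and measurable, and let $C\subset H$ be nonempty and closed. With

$$D:=\{x\in H\mid x(s)\in\Gamma(s)\text{ for a.e. }s\in\Omega\},$$

the problem reads

$$\min\ I_f[x]:=\int_\Omega f(s,x(s))\,\mu(ds),\qquad\text{s.t. }x\in D\cap C. \tag{1}$$

A point $\hat x\in D\cap C$ is a local solution if $I_f[\hat x]$ is finite and, for some $r>0$,

$$I_f[x]\ge I_f[\hat x],\qquad\text{for all }x\in D\cap C\text{ with }\|x-\hat x\|\le r. \tag{2}$$

Finiteness of $I_f[\hat x]$ is also presupposed in Ref. 1, Section 4.1.

**Definition 2.1.** Let $\Pi$ be a subset of a Hilbert space and let $u\in\Pi$. The proximal normal cone $N^P_\Pi(u)$ consists of the vectors $v$ such that, for some $\sigma\ge0$,

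$$\langle v,y-u\rangle\le\sigma\|y-u\|^2,\qquad\text{for all }y\in\Pi.$$

**Definition 2.2.** If $\varphi$ is lower semicontinuous (lsc) and finite at $u$, its proximal subdifferential is

$$\partial_P\varphi(u):=\{v\mid (v,-1)\in N^P_{\operatorname{epi}\varphi}(u,\varphi(u))\}.$$

If $\varphi$ is locally Lipschitz on $\mathbb R^n$, its limiting subdifferential $\partial\varphi(u)$ consists of the limits of sequences $v_j\in\partial_P\varphi(u_j)$ with $u_j\to u$.

Subdifferentials of $f$ refer to its second argument.

All multipliers below come from one observation. Let $q$ be the sum of $\sigma\|\cdot\|^2$, with $\sigma\ge0$, and a continuous affine function. If $u$ minimizes $\varphi+q$ and $\varphi(u)$ is finite, then

$$\varphi(y)\ge\varphi(u)+\langle-\nabla q(u),y-u\rangle-\sigma\|y-u\|^2,\qquad\text{for all }y.$$

By the definitions, this gives

$$-\nabla q(u)\in\partial_P\varphi(u),\qquad\text{and}\qquad-\nabla q(u)\in N^P_\Pi(u)\ \text{ if }\varphi=\delta_\Pi. \tag{3}$$

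## 3. Pointwise Constraints

One lemma handles both the objective and the constraint $x\in D$.

**Lemma 3.1.** Let $h$ be a normal integrand. Suppose that $\hat x\in H$ and $a\in L^1(\Omega)$ satisfy $h(s,\hat x(s))=0$ and $h(s,\cdot)\ge-a(s)$ for all $s$. Then, for each $z\in H$ and $k>0$, there is $x\in H$ such that

$$x(s)\in\operatorname*{argmin}_{y\in\mathbb R^n}\ \{h(s,y)+k|y-z(s)|^2\},\qquad\text{for a.e. }s\in\Omega.$$

**Proof.** The function in braces is proper, lsc, and coercive in $y$, so it attains its minimum. Theorem 5.1 provides a measurable choice $x(s)$ of a minimizer. Comparison with $y=\hat x(s)$ gives

$$k|x(s)-z(s)|^2\le a(s)+k|\hat x(s)-z(s)|^2.$$

Hence $x\in H$. □

## 4. Nonpointwise Constraints

**4.1. Fuzzy Optimality Conditions.** A point of $H$ need not have a nearest point in $C$. The following classical result (Refs. 13–14) is a sufficient substitute. Its proof is a successive approximation of the kind used in Refs. 6 and 14.

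**Theorem 4.1.** Let $C$ be a nonempty closed subset of a Hilbert space $H$. Then the points having a nearest point in $C$ are dense in $H$.

**Proof.** Fix $z_0\in H$ and $t\in(0,1)$, and put $t_j:=2^{-j}t$. For $j=0,1,\dots$, choose $p_j\in C$ and define $z_{j+1}$ so that

$$\|z_j-p_j\|^2\le\operatorname{dist}(z_j|C)^2+8^{-j},\qquad z_{j+1}=(1-t_j)z_j+t_jp_j.$$

We may also require $\|z_{j+1}-p_{j+1}\|\le\|z_{j+1}-p_j\|$, since otherwise we can take $p_{j+1}=p_j$. Then $\|z_j-p_j\|$ is nonincreasing and is bounded by $\rho:=\operatorname{dist}(z_0|C)+1$. Thus $\|z_{j+1}-z_j\|\le t_j\rho$, and $z_j$ converges to some $z$ with $\|z-z_0\|\le2t\rho$.

The function $\ell(w):=\|w-p_{j+1}\|^2-\|w-p_j\|^2$ is affine, so

$$0\ge\ell(z_{j+1})=(1-t_j)\ell(z_j)+t_j\ell(p_j)\ge-8^{-j}+t_j\|p_{j+1}-p_j\|^2.$$

Hence $\|p_{j+1}-p_j\|\le2^{-j}/\sqrt t$, and $p_j$ converges to some $p\in C$. In the limit, $\|z-p\|=\operatorname{dist}(z|C)$. As $t$ can be arbitrarily small, the assertion follows. □

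Under (A) or (A)′, the next statement is Ref. 1, Theorem 4.2.

**Theorem 4.2.** In the setting of Section 2, let $\hat x$ be a local solution of (1). Assume one of the following conditions.

**(A)** There is $\kappa\in L^2(\Omega)$ such that $|f(s,y)-f(s,y')|\le\kappa(s)|y-y'|$ for all $s,y,y'$.

**(A)′** Each $f(s,\cdot)$ is locally Lipschitz, and there is $c>0$ such that $|\xi|\le c(1+|y|)$ for all $s,y$ and all $\xi\in\partial f(s,y)$.

**(B)** There are $a\in L^1(\Omega)$ and $b>0$ such that, for a.e. $s$ and all $y$,

$$f(s,y)\ge f(s,\hat x(s))-a(s)-b|y-\hat x(s)|^2.$$

Then, for every $\varepsilon>0$ and every weak neighborhood $V$ of $0$ in $H$, there are $x_1\in H$, $x_2\in D$, $x_3\in C$, and $x_1^*,x_2^*,x_3^*\in H$ such that

$$|I_f[x_1]-I_f[\hat x]|<\varepsilon,\qquad\|x_i-\hat x\|\le\varepsilon,\quad i=1,2,3, \tag{4a}$$

$$x_1^*(s)\in\partial_Pf(s,x_1(s)),\quad x_2^*(s)\in N^P_{\Gamma(s)}(x_2(s)),\qquad\text{for a.e. }s\in\Omega, \tag{4b}$$

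$$x_3^*\in N^P_C(x_3), \tag{4c}$$

$$0\in x_1^*+x_2^*+x_3^*+V. \tag{4d}$$

Each of the first two conditions implies (B). Indeed, write $d:=|y-\hat x(s)|$. Under (A),

$$f(s,\hat x(s))-f(s,y)\le\kappa(s)d\le\kappa(s)^2+d^2.$$

Under (A)′, Theorem 5.2 gives

$$f(s,\hat x(s))-f(s,y)\le c(1+|\hat x(s)|+d)d\le c(1+|\hat x(s)|)^2+2cd^2,$$

and $(1+|\hat x(\cdot)|)^2$ is integrable because $\mu$ is finite.

**Proof of Theorem 4.2.** Assume (B), and take $r$ from (2). After deleting a null set from $\Omega$, we have $\hat x(s)\in\Gamma(s)$ for all $s$, and

$$g(s,y):=f(s,y)-f(s,\hat x(s))+b|y-\hat x(s)|^2$$

is a normal integrand with $g(s,\cdot)\ge-a(s)$ and $g(s,\hat x(s))=0$.

By the definition of the weak topology, there are $\eta>0$ and a finite-dimensional subspace $L\ni\hat x$, with orthogonal projection $P$, such that

$$\|Pv\|<\eta\ \Longrightarrow\ v\in V. \tag{5}$$

For $k=1,2,\dots$, define the open tube

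$$U_k:=\{z\in H\mid\|z-\hat x\|<r,\ \|z-Pz\|<1/k\}.$$

For $x=(x_1,x_2,x_3)\in H\times D\times C$ and $z\in U_k$, put

$$\Phi_k(x,z):=I_g[x_1]+k\sum_{i=1}^3\|z-x_i\|^2.$$

The infimum $m_k$ of $\Phi_k$ satisfies $-\|a\|_{L^1}\le m_k\le0$, where the upper bound comes from $x_1=x_2=x_3=z=\hat x$.

*Step 1. Multipliers.* Choose $(x^k,z^k)$ with

$$\Phi_k(x^k,z^k)<m_k+k^{-2}. \tag{6}$$

The set $U_k$ is open and $\Phi_k(x^k,\cdot)$ is continuous. By Theorem 4.1, we may therefore assume that $z^k$ has a nearest point in $C$. Replace $x_3^k$ by this nearest point. Replace $x_1^k$ and $x_2^k$ by the functions that Lemma 3.1 gives for $z=z^k$, with $h=g$ and $h(s,\cdot)=\delta_{\Gamma(s)}$, respectively. None of these replacements increases $\Phi_k$, so (6) still holds. By (3), the elements of $H$ defined by

$$x_1^{*k}:=2k(z^k-x_1^k)-2b(x_1^k-\hat x),\qquad x_i^{*k}:=2k(z^k-x_i^k),\quad i=2,3, \tag{7}$$

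satisfy (4b) and (4c) at the points $x_i^k$.

*Step 2. Convergence.* By (6),

$$k\sum_{i=1}^3\|z^k-x_i^k\|^2\le\|a\|_{L^1}+1.$$

Moreover, $Pz^k$ is bounded in the finite-dimensional space $L$, and $z^k-Pz^k\to0$. We may thus restrict $k$ to a subsequence along which $z^k,x_1^k,x_2^k,x_3^k$ converge, in norm and a.e., to a common limit $\bar z$. Since $C$ and the sets $\Gamma(s)$ are closed, $\bar z\in D\cap C$. Also $\|\bar z-\hat x\|\le r$. Now (2), the Fatou lemma, and (6) yield

$$b\|\bar z-\hat x\|^2\le I_g[\bar z]\le\liminf_k I_g[x_1^k]\le\limsup_k I_g[x_1^k]\le0.$$

Hence $\bar z=\hat x$ and $I_g[x_1^k]\to0$. It follows that $I_f[x_1^k]\to I_f[\hat x]$, so (4a) holds for large $k$.

*Step 3. Sum of the Multipliers.* Put

$$w^k:=\tfrac13P\sum_{i=1}^3(z^k-x_i^k).$$

Since $w^k\in L$, $w^k\to0$, and $z^k\to\hat x$, we have $z^k-w^k\in U_k$ for large $k$. Expanding the squares and using $\langle w^k,\sum_i(z^k-x_i^k)\rangle=3\|w^k\|^2$, we obtain

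$$m_k\le\Phi_k(x^k,z^k-w^k)=\Phi_k(x^k,z^k)-3k\|w^k\|^2.$$

Together with (6), this gives $\|kw^k\|^2<1/(3k)$. Therefore, by (7),

$$P(x_1^{*k}+x_2^{*k}+x_3^{*k})=6kw^k-2bP(x_1^k-\hat x)\to0.$$

By (5), relation (4d) also holds for large $k$. □

The finite-dimensional subspace reflects a real restriction: in general, $V$ cannot be replaced by a norm ball. For sum rules with arbitrary lsc summands, this is shown in Ref. 17. The following example has the form (1).

**Example 4.1.** Let $\Omega=[0,1]$ with the Lebesgue measure, let $n=2$, and let $e_0\equiv1,e_1,e_2,\dots$ be orthonormal in $L^2(0,1)$. Put

$$f(s,y)=-y_1,\qquad\Gamma(s)=\mathbb R\times\{0\},\qquad C=\{0\}\cup\bigcup_{m\ge1}R_m,$$

where $R_m:=\{(t(e_0+e_m),\,e_0/m)\mid t\ge0\}$. The set $C$ is closed, since a convergent sequence with $m\to\infty$ must have $t\to0$. Condition (A) holds, and $\hat x=0$ is the only feasible point.

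Let $x_3^*=(u^*,v^*)\in N_C^P(x_3)$. If $x_3\in R_m$, then $\langle u^*,e_0+e_m\rangle\le0$. If $x_3=0$, letting first $m\to\infty$ and then $t\downarrow0$ in Definition 2.1 gives $\langle u^*,e_0\rangle\le0$. In both cases, $\|u^*-e_0\|\ge1/\sqrt2$. By (4b), the first component of $x_1^*+x_2^*+x_3^*$ equals $u^*-e_0$. So this sum always has norm at least $1/\sqrt2$.

**4.2. Multistage Stochastic Programs.** Let $\mu$ be a probability measure and let $\mathcal S_1\subset\dots\subset\mathcal S_K\subset\mathcal S$ be σ-algebras. Split $x\in H$ into stage decisions $x^{(1)},\dots,x^{(K)}$. The nonanticipative decisions form the closed subspace

$$C=\{x\in H\mid x^{(j)}=\mathbb E[x^{(j)}|\mathcal S_j],\ j=1,\dots,K\}. \tag{8}$$

**Corollary 4.1.** Let the assumptions of Theorem 4.2 hold with $C$ given by (8). Then its conclusion holds with a nonanticipative $x_3$ and with

$$\mathbb E[(x_3^*)^{(j)}|\mathcal S_j]=0,\qquad j=1,\dots,K.$$

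**Proof.** The point of $C$ nearest to $z$ has the components $\mathbb E[z^{(j)}|\mathcal S_j]$. The assertion follows from the formula for $x_3^{*k}$ in (7). □

In this case every point has a nearest point in $C$, so even Theorem 4.1 is not needed. When $\Gamma(s)$ is given by inequalities, the finite-dimensional estimates of $N^P_{\Gamma(s)}$ used in Ref. 1, Section 4.2, can be inserted into (4b) under the qualification conditions imposed there.

## 5. Appendix

The first statement collects facts from Ref. 16: Proposition 14.28, Examples 14.29 and 14.32, Theorem 14.37, and Proposition 14.44.

**Theorem 5.1.** Let $h:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a normal integrand.

(i) If $x$ is measurable, then so is $s\mapsto h(s,x(s))$.

(ii) If $q(s,y)$ is finite, measurable in $s$, and continuous in $y$, then $h+q$ is a normal integrand.

(iii) If $\operatorname{argmin}h(s,\cdot)$ is nonempty for each $s$, then this multifunction has a measurable selection.

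Furthermore, $(s,y)\mapsto\delta_{\Gamma(s)}(y)$ is a normal integrand whenever $\Gamma$ is closed-valued and measurable.

The second statement is used only to deduce (B) from (A)′. It follows from the Lebourg mean value theorem (Ref. 4, Theorem 2.3.7), because the Clarke subdifferential of a locally Lipschitz function on $\mathbb R^n$ is the convex hull of the limiting one (Ref. 18, Theorem 3.57).

**Theorem 5.2.** Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Suppose that $|\xi|\le M$ for all $\xi\in\partial\varphi(w)$ and all $w$ on the segment $[y,y']$. Then $|\varphi(y)-\varphi(y')|\le M|y-y'|$.
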